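# Contextual Dueling Bandits over Continuous Actions with Heterogeneous Raters: A Tight $e^{\Theta(\sqrt d)}$ Law and the Power of a Second Duel

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual dueling bandits are well studied for arbitrary preferences over finitely many actions, and for a single linear Bradley–Terry rater over continuous actions. We study the basic model that has both intransitive preferences and continuous actions. Actions lie in $\mathbb R^d$, and each round is judged by a fresh linear Bradley–Terry rater from an unknown population. A von Neumann winner wins at least half of its duels against every opponent. For strategies of bounded mean squared norm, we prove that $e^{\Theta(\sqrt d)}$ rounds are necessary and sufficient to guarantee any fixed win rate in $(0,1/2)$, whether 1% or 49%. If each rater judges two duels instead of one, a 41% win rate is attainable in polynomial time. On the unit ball, polynomially many raters give a win rate of $\tilde\Theta(d^{-1/2})$ with one duel each and a constant win rate with two, while $\mathrm{poly}(d)\sqrt T$ regret needs $d-O(\log d)$ bits from each rater. Our algorithms use only offline regression oracles. Our lower bounds hold for every learner.

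## 1 Introduction

The preference data used in recommendation and in learning from human feedback are pooled from many people. Pooled preferences can cycle even when each person is consistent, so a best action need not exist. The usual replacement is the von Neumann winner [7], a lottery over actions that beats every opponent with probability at least $1/2$. It is also the target of Nash learning from human feedback [15].

Saha and Krishnamurthy [17] learn such lotteries for arbitrary contextual preferences over $K$ actions, using an online regression oracle. Saha and Schapire [18] set out to handle general preferences and continuous actions with an offline oracle. Their two results each treat one of the two difficulties. **(1)** Their first algorithm allows preference matrices that satisfy a best-response condition, but needs finitely many actions. **(2)** Their second allows continuous actions, but a single linear score determines all preferences in a context, so cycles cannot occur. Discretization reduces continuous actions to the finite case at a cost of $e^{\tilde O(d)}$. Generalized bilinear models [13] avoid this cost by postulating a parametric form for the pooled preference, which a population of linear raters need not have.

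This leaves the following question: *how hard is it to learn a von Neumann winner over continuous actions when raters disagree, and does feedback beyond one pairwise comparison help?* The second half is among the directions proposed in [18].

| Reference | Preferences | Strategies | Duels per rater | Guarantee |
|---|---|---|---|---|
| [17] | arbitrary | $K$ actions | 1 | $\sqrt{KT}$-type regret, online oracle |
| [18] | one linear rater | $\mathcal K\subset\mathbb R^d$ | 1 | $\mathrm{poly}(d)\sqrt T$ regret, offline oracle |
| Theorems 6, 7 | any population | mean squared norm $\le1$ | 1 | any fixed win rate in $(0,\frac12)$ takes $e^{\Theta(\sqrt d)}$ rounds |
| Theorem 4 | any population | mean squared norm $\le1$ | 2 | win rate $0.41$ in polynomial time |
| Theorems 7, 9 | any population | unit ball | 1 | win rate $\tilde\Theta(d^{-1/2})$ in $\mathrm{poly}(d)$ rounds |
| Theorems 9, 10 | any population | unit ball | 2 to $O(\log d)$ | win rate between $0.08$ and $0.499$ in $\mathrm{poly}(d)$ rounds |

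Table 1: Earlier guarantees and ours. "Any population" means any distribution of linear Bradley–Terry raters.

The closest work on feedback is by Ge, Halpern, Kehne and Vorobeychik [10]. They show that one comparison per voter does not identify the second moment of a population of linear voters, and that two comparisons do. We use their product identity for second moments. Gölz, Haghtalab and Yang [11] show that single comparisons from heterogeneous Bradley–Terry users do not determine average utility, and Aiyer and Shao [1] study how many repeated comparisons a ranking needs. The obstacle in [10, 11] is identifiability. No such obstacle exists here, because the win rate is *defined* by single comparisons. They are nevertheless an exponentially inefficient way to optimize it.

### 1.1 Our contributions

Take the norm of the raters and the logarithm of the size of the model class to be bounded by a sufficiently large polynomial in $d$.

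**(1) Warm-Up: Two Duels per Rater.** We give a polynomial-time algorithm with win rate $0.41$ for every population (Section 4).

**(2) Main Results: The Cost of One Duel per Rater.** We give a subexponential algorithm and a matching lower bound (Section 5).

**Theorem 1** (Main result (informal)). *Consider strategies of mean squared norm at most one, and one duel per rater. For every fixed $\eta\in(0,1/2)$, the minimax number of rounds needed for win rate $\eta$ is $e^{\Theta(\sqrt d)}$. The minimax best-response regret is $(1-o(1))T$ if $\log T=o(\sqrt d)$, and $o(T)$ if $\log T=\omega(\sqrt d)$.*

**(3) The Unit Ball.** Under a hard norm constraint we prove the last two rows of Table 1. We also show that $\tilde\Theta(d)$ bits per rater is the threshold for $\mathrm{poly}(d)\sqrt T$ regret (Section 6).

Several ingredients are borrowed. Our outer loops solve games by no-regret learning [9]. Normalizing each rater by the current covariance is in the spirit of Tyler [22] and Forster [8]. Adding noise and then extrapolating backwards appears in measurement-error models [4] and is related to population recovery [14]. The lower bounds adapt hidden-direction and parity constructions from the statistical query literature [5, 6, 21].

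## 2 Problem Setup

**Notation.** Let $\sigma(s)=1/(1+e^{-s})$, and let $L$ be an independent logistic variable, so that $2\sigma(s)-1=\mathbf E\,\mathrm{sign}(s+L)$. Unmarked norms are Euclidean or Frobenius, and $\|y\|_{\Sigma^{-1}}^2=y^\top\Sigma^{-1}y$. The letters $c,C$ denote positive absolute constants. We assume $d\ge2$ and $B\ge1$.

**Setting.** In round $t$, nature draws a context $x_t\sim\mathcal D_{\mathcal X}$ and a hidden rater $\theta_t\sim\nu^\star(x_t)$ with $\|\theta_t\|\le B$, independently of the past. The learner sees $x_t$ and shows $m$ duels to this rater. Given $\theta_t$, the answers are independent. The answer $o\in\{\pm1\}$ to a duel $(a,b)$ equals $+1$ with probability $\sigma(\langle\theta_t,a-b\rangle)$. The pooled preference is

$$\mathbf M^\star(x)[a,b]=h_x(a-b),\qquad h_x(u):=\mathbf E_{\theta\sim\nu^\star(x)}\big[2\sigma(\langle\theta,u\rangle)-1\big].$$

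The case $m=1$ is the ordinary contextual dueling bandit. If moreover each $\nu^\star(x)$ is a point mass, we recover the continuous model of [18].

**Assumption 1** (Realizability). *The map $\nu^\star$ belongs to a known class $\mathcal V$.*

Fix a set $\mathcal S$ of lotteries over $\mathbb R^d$. Given the past and the context, the law of every action shown must lie in $\mathcal S$. After $T$ rounds the learner outputs a policy $\pi:\mathcal X\to\mathcal S$. Its *win rate* is

$$\mathrm{Win}(\pi):=\mathbf E_x\Big[\inf_{q\in\mathcal S}\ \mathbf E_{b\sim\pi(x),\,a\sim q,\,\theta\sim\nu^\star(x)}\ \sigma(\langle\theta,b-a\rangle)\Big].$$

**Objective (1): Average Norm Budget.** Maximize the win rate for $\mathcal S=\{p:\mathbf E_{a\sim p}\|a\|^2\le1\}$. Both players obey the same budget in expectation, as in General Lotto games [12].

**Objective (2): Unit Ball.** Maximize the win rate when $\mathcal S$ consists of all lotteries on $\{\|a\|\le1\}$.

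Both sets are convex and weakly compact, so the optimum is $1/2$ by the minimax theorem.

The best-response regret of [17, 18] is $\text{BR-Reg}_T=\sum_t(1-2\,\mathrm{Win}(\pi_t))$, where $\pi_t$ averages the laws of the actions shown in round $t$. By concavity, the time-averaged policy $\bar\pi$ satisfies $\text{BR-Reg}_T\ge T(1-2\,\mathrm{Win}(\bar\pi))$. Conversely, a learner can commit to its output. Win-rate bounds therefore give regret bounds in both directions.

## 3 A Primer on Regression Oracles

We regress either $o$ on $(x,a-b)$, or the product $oo'$ of one rater's two answers on $(x,a-b,a'-b')$. Both problems are realizable under Assumption 1.

**Assumption 2** (Offline oracle). *Given $n$ i.i.d. examples from either problem, with regression function $f$, the oracle returns $\hat f$ with values in $[-1,1]$ and $\mathbf E(\hat f-f)^2\le\mathcal E(n)$. The expectation is over the sample and a fresh input. We take $\mathcal E(n)\ge1/n$.*

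This is the guarantee used in [18, 20], stated in expectation. For finite $\mathcal V$, least squares gives $\mathcal E(n)=O(\log(2|\mathcal V|)/n)$.

Our algorithms run in epochs of $n$ rounds. Within an epoch, the duels are a fixed function of the context and an independent random seed $\zeta$, so the data are i.i.d.

**Lemma 2** (Weighted averages). *Let $Y$ be $o$ or $oo'$, let $\kappa(x,\zeta)$ be a weight with $\mathbf E_\zeta\|\kappa\|^2\le\Gamma^2$ for all $x$, and put $G(x)=\mathbf E[\kappa Y\mid x]$. One epoch and one oracle call give the following.*

*(a) For a vector or matrix weight, an estimate with $\mathbf E\|\hat G(x)-G(x)\|\le2\Gamma\sqrt{\mathcal E(n)}$, computed from $n$ evaluations of $\hat f$ and $\kappa$.*

*(b) For any finite family of scalar weights, estimates whose largest error has expectation at most $\Gamma\sqrt{\mathcal E(n)}$.*

**Remark.** Without contexts, $\mathcal V$ can be the class of *all* populations. Sample averages then give (a) with $\mathcal E(n)=1/n$ and no oracle. Also, both regression functions are mixtures of functions from a class of VC dimension $O(d)$, so least squares gives $\mathcal E(n)=O(\sqrt{d/n})$.

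All iterates below are functions of the context, which we omit from the notation. For a new context, the learner obtains them by replaying the earlier updates with the stored regression fits.

We use two standard bounds for linear payoffs over $J$ steps [19]. Projected gradient ascent on a convex set of diameter $O(1)$, with gradients of norm at most $G$, has average regret $O(G/\sqrt J)$. Follow-the-regularized-leader with the entropy, on a closed convex subset of the $N$-simplex and with payoffs in $[-1,1]^N$, has average regret $O(\sqrt{\log N/J})$.

## 4 Warm-Up: Two Duels per Rater

**`Twin-Duel`: Key Algorithmic Ideas.** We bound every opponent's winning probability by a quadratic function of its action. Two answers from one rater reveal the coefficients of that quadratic. The opponent then matters only through its first two moments.

Suppose we play $b=\mu+w$, where $w$ is a centered Gaussian or is uniform on a centered parallelepiped. Define the *normalized rater*

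$$\tilde\theta:=\mathbf E_w[\sigma'(\langle\theta,w\rangle)]\;\theta .$$

**Lemma 3** (Quadratic certificate). *Fix $\theta$ and $a$, and let $z=\langle\tilde\theta,a-\mu\rangle$. The rater prefers $a$ to $b$ with probability at most*

$$\psi(z):=\begin{cases}\frac12+z,&z\ge0,\\ \frac12e^{2z},&z<0.\end{cases}$$

*We have $\psi(z)\le Q(z):=0.52+0.84z+0.4z^2$. Moreover, $\mathbf E_w\langle\tilde\theta,w\rangle^2$ is at most $1/(2\pi)$ in the Gaussian case and at most $1/6$ in the uniform case.*

Let $\mathcal C=\{(\mu,S):S\succeq\mu\mu^\top,\ \mathrm{Tr}\,S\le1\}$ be the convex set of first and second moments allowed by Objective (1). For $Y\in\mathcal C$ and any lottery $q$ with moments $Y$, put

$$\ell(Y):=\mathbf E_{a\sim q}\mathbf E_\theta\,Q(\langle\tilde\theta,a-\mu\rangle)=0.52+\mathbf E_{a\sim q}\big[0.84\langle g,a-\mu\rangle+0.4(a-\mu)^\top H(a-\mu)\big],\tag{1}$$

where $g=\mathbf E\tilde\theta$ and $H=\mathbf E\tilde\theta\tilde\theta^\top$. This is an affine function of $Y$.

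**Algorithm 1** `Twin-Duel`. Set $\epsilon=10^{-3}$ and $X_1=X_0=(0,I/d)$. For epochs $j=1,\dots,J$:

1. Let $p_j=\mathcal N(\mu_j,\Sigma_j)$ have moments $(1-\epsilon)X_j+\epsilon X_0$.
2. In each round show $(\mu_j+w,\mu_j)$ and $(\mu_j+w',\mu_j)$, with independent $w,w'\sim\mathcal N(0,\Sigma_j)$.
3. With $\kappa=\frac12\Sigma_j^{-1}w$ and $\kappa'=\frac12\Sigma_j^{-1}w'$, estimate $g_j=\mathbf E[o\kappa]$ and $H_j=\mathbf E[oo'\kappa\kappa'^\top]$ by Lemma 2(a). Project the estimates onto the balls of radii $\sqrt{d/\epsilon}$ and $d/\epsilon$.
4. Form $\hat\ell_j$ from (1) and take a projected gradient ascent step in $\mathcal C$ to get $X_{j+1}$.

Output the uniform mixture of the $p_j$.

### 4.1 Performance Guarantees of Algorithm 1

**Theorem 4.** *Under Objective (1) with $m=2$, if $J=\lceil Cd^2\rceil$ and $\mathcal E(n)\le cd^{-4}$, then Algorithm 1 has $\mathbf E\,\mathrm{Win}\ge0.41$. It makes $2J$ oracle calls and otherwise runs in time polynomial in $d$ and $n$. For finite $\mathcal V$ it uses $O(d^6\log(2|\mathcal V|))$ rounds, whatever the value of $B$.*

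The proofs are in Appendix B.

## 5 Main Algorithm: One Duel per Rater

**`Blur-Duel`: Key Algorithmic Ideas.** With one duel we cannot estimate $H$, so we estimate the opponent's payoff itself. We blur our own strategy with a small Gaussian $w\sim\mathcal N(0,\Sigma)$, and consider

$$h^{(t)}(y):=\mathbf E_w\,h(y+\sqrt t\,w).$$

We need $h^{(1)}(y)$ whenever $\|y\|_{\Sigma^{-1}}\le R$, where $R$ is of order $\sqrt d$. Importance sampling from centered duels has second moment $e^{R^2}$, which is exponential in $d$. At blur level $t\ge k$ the second moment is only $e^{R^2/k}$. The next lemma removes the extra blur at a cost of $e^{O(k)}$ for fixed accuracy. The two costs balance at $k\approx\sqrt d$.

**Lemma 5** (Removing the blur). *Let $k\ge1$ and $K\ge4k$ be integers, and set $c_i=(-1)^{i-k}\binom{i-1}{k-1}\binom Ki$ for $k\le i\le K$. Then $\sum_i|c_i|\le3^K$. For every population, every $\Sigma\succ0$ and every $y$,*

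$$\Big|h^{(1)}(y)-\sum_{i=k}^Kc_i\,h^{(i+1)}(y)\Big|\le\frac{2k}K .$$

Given $\epsilon\in(0,1/4]$, set $R=2\sqrt d/\epsilon$, $k=\lceil R\sqrt\epsilon\rceil$ and $K=\lceil k/\epsilon\rceil$. Let $\mathcal G$ consist of the points of $(\epsilon^2/d)\mathbb Z^d$ with squared norm at most $1/\epsilon$. Let $\mathcal Q$ be the set of lotteries on $\mathcal G$ with $\mathbf E\|a\|^2\le1$.

**Algorithm 2** `Blur-Duel`. For epochs $j=1,\dots,J$:

1. Obtain $q_j\in\mathcal Q$ from follow-the-regularized-leader with the entropy. Set $\Sigma_j=\frac\epsilon2(\mathbf E_{q_j}[aa^\top]+I/d)$.
2. In each round draw $w\sim\mathcal N(0,\Sigma_j)$ and a uniform $i\in\{k,\dots,K\}$. Show $(\sqrt{i+1}\,w,0)$ with probability $1/(K+1)$, and $(0,0)$ otherwise.
3. For $y\in\mathcal G-\mathcal G$ with $\|y\|_{\Sigma_j^{-1}}\le R$, estimate $\sum_ic_ih^{(i+1)}(y)$ by Lemma 2(b). Clip the estimate to $[-1,1]$ and call it $\hat h_j(y)$. For all other $y$, set $\hat h_j(y)=1$.
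4. Give the leader the payoff vector $\hat G_j(a)=\mathbf E_{b\sim q_j}\hat h_j(a-b)$.

Output $\epsilon\delta_0+\frac{1-\epsilon}J\sum_jq_j*\mathcal N(0,\Sigma_j)$.

### 5.1 Performance Guarantees of Algorithm 2

**Theorem 6.** *Under Objective (1) with $m=1$, if $J=\lceil Cd\epsilon^{-2}\log(d/\epsilon)\rceil$ and $\mathcal E(n)\le\exp(-C\sqrt d\,\epsilon^{-3/2})$, then Algorithm 2 has $\mathbf E\,\mathrm{Win}\ge\frac12-7\epsilon$. It makes $J$ oracle calls. For finite $\mathcal V$ it uses $\exp(O(\sqrt d\,\epsilon^{-3/2}))\log(2|\mathcal V|)$ rounds.*

This theorem bounds rounds and oracle calls. The running time is exponential in $d$, because the algorithm enumerates $\mathcal G$.

### 5.2 A Matching Lower Bound

**Theorem 7.** *For each objective and all $d,T$, there is a class of $2^d$ populations, with one context and $B=5\sqrt d$, such that every $T$-round learner with $m=1$ has, on some member,*

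$$\mathbf E\,\mathrm{Win}\le C\Big(\frac{\log^2(Td)}d\Big)^{1/3}\ \text{ under Objective (1)},\qquad \mathbf E\,\mathrm{Win}\le\frac{C\log d\,\log(Td)}{\sqrt d}\ \text{ under Objective (2)}.$$

Under Objective (1), win rate $\eta$ thus needs $\log(Td)\ge c\eta^{3/2}\sqrt d$. Together with Theorem 6 and the conversion to regret in Section 2, this proves Theorem 1.

The scale $B\approx\sqrt d$ is the one at which two random unit vectors differ in score by a constant. A single rater of this norm is learnable from polynomially many duels between nearby actions, so the hardness comes from heterogeneity.

In the hard population, almost everyone likes a hidden direction $v$. A small minority holds much stronger opinions about $v$, chosen to cancel the majority in every duel that is not already aligned with $v$. The cancellation comes from the following lemma.

**Lemma 8.** *For all $z_0,\omega>0$ and every integer $\lambda\ge1$, there is an integrable real random variable $Z$ with*

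$$\Pr(Z\ne z_0)\le C\omega z_0,\qquad\mathbf E\sin(tZ)=0\ \text{ for }|t|\le\omega,\qquad\Pr(|Z|>z_0+e\lambda/\omega)\le2e^{-\lambda}.$$

The proofs are in Appendix C.

## 6 Hard Constraints: The Unit Ball

**`Twin-Duel-Ball`: Key Algorithmic Ideas.** Gaussians are now infeasible, and the room for randomization shrinks near the boundary. We measure that room in a local norm, as interior-point methods do [16]. For $\|\mu\|<1$, define

$$s=1-\|\mu\|^2,\qquad\beta(y)=\langle\mu,y\rangle/s,\qquad\langle y,y'\rangle_\mu=\langle y,y'\rangle/s+\beta(y)\beta(y').$$

Let $A_\mu\succ0$ satisfy $\|y\|_\mu=\|A_\mu^{-1}y\|$. An inner loop shapes the randomization, and an outer loop moves its center.

**Algorithm 3** `Twin-Duel-Ball`. Set $\epsilon=10^{-3}$ and $\mu_1=0$. For $j=1,\dots,J$, write $A=A_{\mu_j}$, reset $D=I/d$, and run $J'$ epochs of the following steps.

1. Diagonalize $D'=(1-\epsilon)D+\epsilon I/d=\sum_i\lambda_iv_iv_i^\top$. The epoch's strategy is the law of $\mu_j+w$, where $w=\frac12A\sum_i\sqrt{\lambda_i}\,U_iv_i$ and the $U_i$ are independent and uniform on $[-1,1]$.
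2. Generate each of a round's two duels independently. Pick a uniform $i\in\{1,\dots,d\}$, draw $w$ with $U_i$ set to $1$, show $(\mu_j+w,\mu_j)$, and put $\kappa=d\,v_i/\sqrt{\lambda_i}$.
3. Estimate $g=\mathbf E[o\kappa]$ and $H=\mathbf E[oo'\kappa\kappa'^\top]$ by Lemma 2(a). Project the estimates onto the balls of radii $\sqrt{2d/\epsilon}$ and $2d/\epsilon$.
4. Take a projected gradient ascent step for $\langle\hat H,D\rangle$ over $\{D\succeq0:\mathrm{Tr}\,D=1\}$.

Let $\hat g_j$ be the average of the $J'$ estimates of $g$. Set $\xi_j=A\hat g_j-\frac12(1-\|\mu_j\|^2)\mu_j$ and $\mu_{j+1}=\mu_j+\gamma\xi_j$. At the end, output the uniform mixture of all $JJ'$ strategies.

### 6.1 Performance Guarantees of Algorithm 3

**Theorem 9.** *Under Objective (2), take $\gamma=c/d$, $J=\lceil Cd\log(Bd)\rceil$, $J'=\lceil Cd^2\rceil$ and $\mathcal E(n)\le cd^{-6}$. With $m=2$, Algorithm 3 has $\mathbf E\,\mathrm{Win}\ge0.08$. With $m=1$, the variant that keeps $D=I/d$ has $\mathbf E\,\mathrm{Win}\ge c/\sqrt d$. Both run in time polynomial in $d$, $\log B$ and $n$, counting an oracle call as one step.*

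By Theorem 7, the second guarantee is optimal up to logarithmic factors when $T=\mathrm{poly}(d)$.

### 6.2 Limits of Richer Feedback

An *$m$-bit question* is any randomized map from $\theta$ to $\{0,1\}^m$, chosen by the learner from the past. This covers $m$ adaptive duels, ratings, and rankings of $k$ actions with $k!\le2^m$. To define regret in this model, the learner also announces a policy $\pi_t$ in each round.

**Theorem 10.** *Consider Objective (2) with one context, $B=d^5$ and $d$ large. For each statement below there is a class of at most $2^d$ populations such that every $T$-round learner satisfies the statement on some member.*

*(a) With one duel per rater, $1-2\,\mathbf E\,\mathrm{Win}\ge\frac1{288}-CTe^{-d/8}$.*

*(b) With $m$-bit questions, $1-2\,\mathbf E\,\mathrm{Win}\ge\frac1{288}-3T2^{(m-r)/2}$, where $r=\lfloor c(\log d/\log\log d)^2\rfloor$.*

*(c) With $m$-bit questions, $1-2\,\mathbf E\,\mathrm{Win}\ge\frac1{144d}-3T2^{(m-d)/2}$.*

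By (a), when single duels must produce a nearly exact winner on the ball, discretization is optimal up to a logarithm in the exponent. By (b), a constant loss in Theorem 9 is unavoidable. By (c), regret $\mathrm{poly}(d)\sqrt T$ requires $m\ge d-O(\log d)$.

Without contexts, this last threshold is tight up to a logarithm. With $O(d\log(2BT))$ bits, each rater can report $\theta$ to accuracy $1/T$. The functions $\theta\mapsto\sigma(\langle\theta,u\rangle)$ have pseudo-dimension at most $d$, so $t$ reports estimate $h$ with expected uniform error $O(\sqrt{d/t})$. Playing a von Neumann winner of the reported raters gives regret $O(\sqrt{dT})$.

The proofs of Theorems 9 and 10 are in Appendix D.

## 7 Perspectives

The $\mathrm{poly}(d)\sqrt T$ guarantee for one linear rater cannot be extended to populations of linear raters, with either kind of oracle. Under an average norm budget, anonymous single duels become useful at $T=e^{\Theta(\sqrt d)}$. Recording that two answers came from the same person brings the cost of a constant win rate down to a polynomial.

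**Future Work.** We do not know whether two duels can reach win rate $\frac12-\epsilon$ in $d^{O_\epsilon(1)}$ rounds under Objective (1). The constants $0.41$ and $0.08$ are not claimed to be optimal. It is also open whether Theorem 6 can be achieved in subexponential time, and which convex action sets other than ellipsoids admit a constant win rate from two duels.

---

# Supplementary

## A Appendix for Section 3

*Proof of Lemma 2.* Let $e(x)^2=\mathbf E_\zeta(\hat f-f)^2$, evaluated on the epoch's duels at context $x$. Assumption 2 gives $\mathbf Ee(x)\le\sqrt{\mathcal E(n)}$. Since $G(x)=\mathbf E_\zeta[\kappa f]$, Cauchy–Schwarz gives $\|\mathbf E_\zeta[\kappa\hat f]-G(x)\|\le\Gamma e(x)$ for all weights simultaneously. This proves (b).

For (a), replace $\mathbf E_\zeta$ by an average over $n$ fresh seeds, drawn once and stored. As $|\hat f|\le1$, this adds an expected error of at most $\Gamma/\sqrt n$. ∎

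## B Appendix for Section 4

### B.1 Proof of Lemma 3

Let $F$ be the distribution function of $\langle\theta,w\rangle+L$. The rater prefers $a$ with probability $F(\langle\theta,a-\mu\rangle)$, and $\tilde\theta=F'(0)\theta$.

Linear images and convolutions preserve log-concavity, so $F'$ is even and log-concave. In particular $F'\le F'(0)$, which gives the bound $\frac12+z$ for $z\ge0$. The function $\log F$ is also concave, with value $\log\frac12$ and slope $2F'(0)$ at zero. This gives the bound $\frac12e^{2z}$.

For $z\ge0$ we have $Q(z)-\psi(z)=0.4(z-0.2)^2+0.004>0$. For $t\ge0$, the ratio $Q(-t)/\psi(-t)=2e^{2t}Q(-t)$ has derivative $0.08\,e^{2t}(20t^2-22t+5)$. Its minimum is therefore at $t=0$ or at $t=(11+\sqrt{21})/20$. The two values are $1.04$ and $1.029\ldots$, so $Q\ge\psi$.

Finally, let $\theta\ne0$. Convolution does not increase the maximum of a density, so $F'(0)$ is at most the maximal density of $\langle\theta,w\rangle$. For a Gaussian, the squared maximal density times the variance is $1/(2\pi)$. In the uniform case, use Ball's theorem [3] that every hyperplane section of $[-\frac12,\frac12]^d$ has volume at most $\sqrt2$. A marginal of this cube along a unit vector has variance $1/12$, so the same product is at most $1/6$. ∎

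### B.2 Proof of Theorem 4

Fix a context. Gaussian integration by parts gives $\mathbf E[ow\mid\theta]=2\Sigma_j\tilde\theta$, so $\mathbf E[o\kappa\mid\theta]=\tilde\theta$. The two duels are independent given $\theta$. As in [10], it follows that $g_j=\mathbf E\tilde\theta$ and $H_j=\mathbf E\tilde\theta\tilde\theta^\top$.

The covariance of a mixture dominates the weighted average of its components' covariances, so $\Sigma_j\succeq\epsilon I/d$. Lemma 3 then gives $\|\tilde\theta\|^2\le d/\epsilon$. Hence the projections in step 3 do not increase the errors, and the gradient of $\hat\ell_j$ has norm $O(d)$.

Also $\mathbf E\|\kappa\|^2\le d^2/(4\epsilon)$, so Lemma 2(a) applies to both estimates with $\Gamma=O(d^2)$. By (1),

$$e_j:=\sup_{\mathcal C}|\hat\ell_j-\ell_j|\le2\|\hat g_j-g_j\|+2\|\hat H_j-H_j\|,\qquad\mathbf Ee_j=O\big(d^2\sqrt{\mathcal E(n)}\big).$$

Evaluate (1) at $q=p_j$. The linear term vanishes, and Lemma 3 gives

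$$\ell_j\big((1-\epsilon)X_j+\epsilon X_0\big)\le0.52+\frac{0.4}{2\pi}<0.5837 .$$

Since $Q\ge0$, we have $\ell_j(X_0)\ge0$, and so $\ell_j(X_j)<0.585$.

Let $q\in\mathcal S$ have moments $Y$. By Lemma 3 and the regret bound, the probability that $q$ beats the output is at most

$$\frac1J\sum_j\ell_j(Y)\le\frac1J\sum_j\ell_j(X_j)+O\Big(\frac d{\sqrt J}\Big)+\frac2J\sum_je_j .$$

The right side does not depend on $q$. Its expectation is at most $0.59$ for the stated $J$ and $n$. Every action shown has law $p_j$ or $\delta_{\mu_j}$, and both lie in $\mathcal S$. ∎

## C Appendix for Section 5

We use the inversion formula $\mathbf E\,\mathrm{sign}(Y)=\frac2\pi\int_0^\infty\mathbf E[\sin(tY)]\,\frac{dt}t$. It converges absolutely for the variables below, which are integrable and have an independent Gaussian summand.

### C.1 Proof of Lemma 5

We have $\sum_i|c_i|\le\sum_i2^i\binom Ki\le3^K$. Inclusion–exclusion for "at least $k$ of $K$ events" gives

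$$\sum_{i=k}^Kc_ir^i=\Pr(\mathrm{Bin}(K,r)\ge k),\qquad r\in[0,1].$$

It suffices to prove the error bound for $h(u)=\mathrm{sign}(\langle\theta,u\rangle+L)$ with $\theta$ and $L$ fixed. If $\theta=0$ the error is zero, since $\sum_ic_i=1$. Otherwise, put $y_0=(\langle\theta,y\rangle+L)/\sqrt{\theta^\top\Sigma\theta}$ and $r=e^{-t^2/2}$. Then

$$h^{(i)}(y)=\frac2\pi\int_0^\infty\sin(y_0t)\,r^i\,\frac{dt}t ,$$

so the error is at most $\int_0^\infty r\Pr(\mathrm{Bin}(K,r)<k)\,\frac{dt}t$.

For $t\le1$ we have $r>1/2$, so $k\le Kr/2$. Chebyshev's inequality gives $r\Pr(\mathrm{Bin}(K,r)<k)\le4(1-r)/K\le2t^2/K$. This range contributes at most $1/K$.

For $t\ge1$ we have $r\,dt/t\le rt\,dt=|dr|$. This range contributes at most $\int_0^1\Pr(\mathrm{Bin}(K,r)<k)\,dr=k/(K+1)$. The total is at most $2k/K$. ∎

### C.2 Proof of Theorem 6

**Feasibility.** We have $\mathrm{Tr}\,\Sigma_j\le\epsilon$, so the actions in step 2 meet the budget. The output has mean squared norm at most $(1-\epsilon)(1+\epsilon)\le1$.

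**Estimation.** Fix an epoch and write $\Sigma=\Sigma_j$. A Gaussian change of measure gives

$$h^{(t)}(y)=\mathbf E\big[h(\sqrt t\,w)\Lambda_{t,y}\big],\qquad\Lambda_{t,y}=\exp\Big(\frac{y^\top\Sigma^{-1}w}{\sqrt t}-\frac{\|y\|^2_{\Sigma^{-1}}}{2t}\Big),\qquad\mathbf E\Lambda_{t,y}^2=e^{\|y\|_{\Sigma^{-1}}^2/t}.$$

Let $\kappa_y=(K+1)(K-k+1)\,c_i\Lambda_{i+1,y}$ when the nontrivial duel is shown and $\|y\|_{\Sigma^{-1}}\le R$. Let $\kappa_y=0$ otherwise. For $\|y\|_{\Sigma^{-1}}\le R$ we then have

$$\mathbf E[\kappa_yo]=\sum_ic_ih^{(i+1)}(y),\qquad\mathbf E\kappa_y^2\le(K+1)^29^Ke^{R^2/k}=\exp\big(O(\sqrt d\,\epsilon^{-3/2})\big).$$

Let $e_j$ be the largest estimation error in the epoch. Lemma 2(b) gives $\mathbf Ee_j\le\epsilon$. Lemma 5 gives $|\hat h_j(y)-h^{(1)}(y)|\le2\epsilon+e_j$ whenever $\|y\|_{\Sigma^{-1}}\le R$.

**One epoch.** The payoff of an action $a$ against $q_j*\mathcal N(0,\Sigma_j)$ is $G_j(a)=\mathbf E_{b\sim q_j}h^{(1)}(a-b)$. Since $\hat h_j=1$ outside the ellipsoid,

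$$G_j(a)\le\hat G_j(a)+2\epsilon+e_j\qquad\text{for all }a\in\mathcal G.\tag{2}$$

For independent $a,b\sim q_j$,

$$\mathbf E\|a-b\|^2_{\Sigma^{-1}}\le2\,\mathrm{Tr}\big(\Sigma^{-1}\mathbf E[aa^\top]\big)\le4d/\epsilon=\epsilon R^2 .$$

So $a-b$ leaves the ellipsoid with probability at most $\epsilon$. The function $h^{(1)}$ is odd, hence $\mathbf E_{q_j}G_j=0$. Therefore

$$\mathbf E_{q_j}\hat G_j\le4\epsilon+e_j.\tag{3}$$

**All epochs.** Since $\log|\mathcal G|=O(d\log(d/\epsilon))$, the leader's average regret is at most $\epsilon$. With (2) and (3), every $q\in\mathcal Q$ satisfies

$$\frac1J\sum_j\mathbf E_qG_j\le7\epsilon+\frac2J\sum_je_j .$$

Now take any $q\in\mathcal S$. Move its mass on $\{\|a\|^2>1/\epsilon\}$ to the origin. That mass is at most $\epsilon$, so each payoff changes by at most $2\epsilon$. Next, round every coordinate towards zero to reach $\mathcal G$. The result lies in $\mathcal Q$. By Pinsker's inequality, $G_j$ is 1-Lipschitz in $\|\cdot\|_{\Sigma_j^{-1}}$, so rounding costs at most $(\epsilon^2/\sqrt d)\sqrt{2d/\epsilon}\le\epsilon$. The atom at zero in the output costs at most another $\epsilon$.

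Taking the supremum over $q$ and then expectations gives $1-2\,\mathbf E\,\mathrm{Win}\le13\epsilon$. ∎

### C.3 Proof of Lemma 8

Write $\mathrm{sinc}(z)=\sin(z)/z$ and define the even function

$$V(z)=\frac{\sin3z}{\pi z}\,\mathrm{sinc}(z)\,\mathrm{sinc}(z/\lambda)^\lambda .$$

The last two factors form the characteristic function of a sum $Y$ of independent uniform variables with $|Y|\le2$. Thus $\hat V(t):=\int V(z)e^{itz}dz=\Pr(|t+Y|\le3)$. This equals $1$ on $[-1,1]$ and vanishes outside $[-5,5]$.

Since $|V(z)|\le\min\{1,1/(\pi z^2)\}$, we have $\|V\|_1\le C$. Bernstein's inequality for band-limited functions gives $\|V'\|_1\le5\|V\|_1$. The bound $|V(z)|\le(\lambda/|z|)^\lambda/(\pi z^2)$ shows that $zV(z)$ is integrable and that $\int_{|z|>e\lambda}|V|\le e^{-\lambda}$.

Put $\varphi(z)=\omega V(\omega(z+z_0))-\omega V(\omega(z-z_0))$. This function is odd, and $\|\varphi\|_1\le2\omega z_0\|V'\|_1$. Let $Z$ have law proportional to $\delta_{z_0}+\varphi_+(z)\,dz$, a measure of total mass at least one. The first and third claims follow.

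Since $|\varphi|$ is even,

$$\int\varphi_+(z)\sin(tz)\,dz=\frac12\int\varphi(z)\sin(tz)\,dz=-\hat V(t/\omega)\sin(tz_0).$$

For $|t|\le\omega$ this cancels the contribution of the atom. ∎

### C.4 Proof of Theorem 7

**Lemma 11** (Coupling). *Let the population be $\nu_v$ for a uniformly random index $v$. Suppose each allowed question has a reference answer law that does not depend on $v$, and whose total variation distance from the true answer law has mean at most $\delta$ over $v$. Then the learner's output can be coupled with a lottery $p^0\in\mathcal S$, independent of $v$, so that they differ with probability at most $T\delta$.*

*Proof.* Run a second copy of the learner with the same internal randomness, and feed it reference answers. Couple the answers maximally while the transcripts agree. The second copy's questions are independent of $v$. So for each $t$, the first disagreement occurs in round $t$ with probability at most $\delta$. ∎

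**The populations.** Set $\lambda=\lceil\log(Td)\rceil$ and $\omega=2\lambda/\sqrt d$. Take $z_0=\omega^{-1/3}$ for Objective (1) and $z_0=3\log d$ for Objective (2). We may assume $\omega\le1$ and $\omega z_0\le1$, since otherwise the claim is trivial. For $v\in\{\pm d^{-1/2}\}^d$, let

$$\theta=Zv+g,$$

with $Z$ from Lemma 8 and an independent $g\sim\mathcal N(0,I)$. Except with probability $3e^{-\lambda}$, we have $|Z|\le2\sqrt d$ and $\|g\|\le3\sqrt d$. Let $\nu_v$ be the law of $\theta$ conditioned on this event. Conditioning changes every probability by at most $3e^{-\lambda}$, so we first compute without it.

**Duels are nearly fair.** Fix $u\ne0$ and let $\varrho=\langle v,u\rangle/\|u\|$. The inversion formula gives

$$h_v(u)=\frac2\pi\int_0^\infty\mathbf E[\sin(t\varrho Z)]\;e^{-t^2/2}\;\mathbf E[\cos(tL/\|u\|)]\;\frac{dt}t.\tag{4}$$

If $\varrho^2\le2\lambda/d$, the integrand vanishes for $t\le\sqrt{2\lambda}$, and so $|h_v(u)|\le e^{-\lambda}$. For uniform $v$, Hoeffding's inequality gives $\Pr(\varrho^2>2\lambda/d)\le2e^{-\lambda}$. After conditioning, we get $\mathbf E_v|h_v(u)|\le9e^{-\lambda}$ for every $u$. Lemma 11 therefore applies with fair coins as reference, and $T\delta\le5/d$.

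**The hidden direction wins.** The point mass at $v$ is a feasible opponent. With $b\sim p^0$ independent of $v$, the expected win rate is at most

$$O(1/d)+C\omega z_0+\Pr\big(z_0\langle v,b\rangle+\langle g,b-v\rangle+L>z_0\big).$$

Under Objective (1), the sum inside the probability has second moment at most $z_0^2/d+2+\pi^2/3$. The probability is thus at most $1/d+6/z_0^2$, and the total is $O(\omega^{2/3})$.

Under Objective (2), we have $\|b\|\le1$. One of the three summands must exceed $z_0/3$, so the probability is at most $e^{-d/18}+e^{-z_0^2/72}+e^{-z_0/3}=O(1/d)$. The total is $O(\omega\log d)$. ∎

## D Appendix for Section 6

### D.1 Proof of Theorem 9

**Geometry.** Expanding the square gives

$$1-\|\mu+y\|^2=s\big((1-\beta(y))^2-\|y\|_\mu^2\big).\tag{5}$$

Every $w$ used by the algorithm has $|\beta(w)|\le\|w\|_\mu\le1/2$. By (5), $\mu+w$ lies in the ball.

For an opponent $a$ in the ball, put $y=a-\mu$ and $\rho=1-\beta(y)=(1-\langle\mu,a\rangle)/s$. Then

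$$\rho\ge\frac1{1+\|\mu\|}\ge\frac12,\qquad\|y\|_\mu\le\rho.\tag{6}$$

Let $\tau=c/(Bd)$. Replacing $a$ by $(1-\tau)a$ changes each winning probability by at most $B\tau/4$. So we fix a context and an opponent with $\|a\|\le1-\tau$. For each epoch and rater, define

$$z=\langle\tilde\theta,y\rangle,\qquad X=\frac{1/2-z}\rho,\qquad t=\frac{|z|}\rho .$$

Write $\mathrm{Avg}$ for the average over epochs and raters. Let $\bar e$ be the average over epochs of $\|\hat g-g\|+\|\hat H-H\|$, which does not depend on $a$.

**Estimates.** Let $\bar\theta=A\tilde\theta$. Integrating the derivative of $\sigma(\langle\theta,w\rangle)$ with respect to $U_i$, and using symmetry, gives

$$\tfrac12\sqrt{\lambda_i}\,\langle\bar\theta,v_i\rangle=\mathbf E\big[\partial_{U_i}\sigma(\langle\theta,w\rangle)\big]=\tfrac12\mathbf E[o\mid\theta,U_i=1].$$

Hence $\mathbf E[o\kappa\mid\theta]=\bar\theta$, so $g=\mathbf E\bar\theta$ and $H=\mathbf E\bar\theta\bar\theta^\top$.

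We have $\mathbf E_w\langle\tilde\theta,w\rangle^2=\bar\theta^\top D'\bar\theta/12$. By Lemma 3, $\bar\theta^\top D'\bar\theta\le2$, and so $\|\bar\theta\|^2\le2d/\epsilon$. The projections therefore do not increase the errors. Since $\|\kappa\|^2\le d^3/\epsilon$, Lemma 2(a) gives $\mathbf E\bar e=O(d^3\sqrt{\mathcal E(n)})$.

**The inner loop.** Every epoch has $\langle H,D\rangle\le2/(1-\epsilon)$. The vector $A^{-1}y/\rho$ is fixed within an inner loop, has norm at most one by (6), and satisfies $z/\rho=\langle\bar\theta,A^{-1}y/\rho\rangle$. The regret bound against rank-one matrices gives

$$\mathrm{Avg}\,t^2\le\frac2{1-\epsilon}+O\Big(\frac d{\sqrt{J'}}\Big)+2\bar e.\tag{7}$$

**The outer loop.** We have $\langle s\mu,y\rangle_\mu=\beta(y)$ and $\|s\mu\|_\mu\le1$. Hence $\|\xi_j\|_{\mu_j}=O(\sqrt d)$, and $\gamma\|\xi_j\|_{\mu_j}\le1/8$ for small $c$. By (5), the iterates stay in the open ball.

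Consider the potential

$$\Psi(\mu)=\log(1-\langle a,\mu\rangle)-\tfrac12\log(1-\|\mu\|^2),$$

which satisfies $\Psi(0)=0$ and $\Psi\ge\log\tau$. Apply concavity to the first term. Apply $-\log(1-r)\le r+r^2$, valid for $|r|\le1/2$, to the second term with $r=2\gamma\beta(\xi)+\gamma^2\|\xi\|^2/s$. This gives

$$\Psi(\mu+\gamma\xi)-\Psi(\mu)\le-\gamma\frac{\langle a,\xi\rangle}{s\rho}+\gamma\beta(\xi)+3\gamma^2\|\xi\|_\mu^2=-\gamma\frac{\langle y,\xi\rangle_\mu}\rho+3\gamma^2\|\xi\|_\mu^2 .$$

By the definition of $\xi_j$ and the identity $\beta(y)=1-\rho$,

$$\frac{\langle y,\xi_j\rangle_{\mu_j}}\rho=\langle\hat g_j,A^{-1}y/\rho\rangle-\frac1{2\rho}+\frac12 .$$

The average of this expression over $j$ is within $\bar e$ of $\frac12-\mathrm{Avg}\,X$. Telescoping the potential gives

$$\mathrm{Avg}\,X\ge\frac12-\frac{\log(1/\tau)}{\gamma J}-O(\gamma d)-\bar e.\tag{8}$$

**The win rate.** Let $W$ be the probability that the rater prefers the epoch's strategy to $a$. We claim that

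$$W\ge0.28X-0.028t^2.\tag{9}$$

If $z\ge0$, Lemma 3 and (6) give $W\ge(\frac12-z)_+\ge X_+/2$, which implies (9).

If $z<0$, they give $X\le1+t$ and $W\ge1-\frac12e^{-t}$. It then suffices to show that

$$\tfrac12e^{-t}\le0.02+0.028(5-t)^2.$$

For $t\ge4$ the left side is below $0.02$. For $0\le t\le4$, use $e^t(5-t)^2\ge25$.

Combining (7), (8) and (9) gives $\mathrm{Avg}\,W\ge0.14-0.056/(1-\epsilon)>0.083$, up to the error terms. These do not depend on $a$. For suitable constants their expectations, together with $B\tau/4$, total less than $0.003$. This proves the claim for $m=2$.

For $m=1$ we have $D'=I/d$, so $t\le\|\bar\theta\|\le\sqrt{2d}$. The same two cases give $W\ge X/(2+2\sqrt{2d})$. Inequality (8) uses only the estimates of $g$, so it still holds and gives $\mathbf E\,\mathrm{Win}\ge c/\sqrt d$. ∎

### D.2 Proof of Theorem 10

Write actions as $b=(b_0,b')\in\mathbb R\times\mathbb R^{d-1}$. The next lemma adds a group of raters who force the learner to stay near the pole $(1,0)$, where a hidden action beats it.

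**Lemma 12.** *Let $d$ be large and $\alpha\in[1/d,1]$. For each index $v$, let $u_v\in\mathbb R^{d-1}$ be a unit vector and $\phi_v\in\mathbb R^{d-1}$ a random vector with*

$$\|\phi_v\|\le d,\qquad\Pr\big(\langle\phi_v,u_v\rangle\ge1/d\big)\ge(1+\alpha)/2 .$$

*Suppose the raters $(0,d^2\phi_v)$ satisfy the hypothesis of Lemma 11, with a fair coin as the reference for a single duel. Let $\nu_v$ draw the rater $(d^5,0)$ with probability $\alpha/8$, and $(0,d^2\phi_v)$ otherwise. Then, on average over $v$,*

$$1-2\,\mathbf E\,\mathrm{Win}\ge\alpha^2/72-3T\delta .$$

*Proof.* The added raters do not depend on $v$, so Lemma 11 also applies to $\nu_v$. It costs $T\delta$, since $1-2\,\mathrm{Win}\in[0,1]$. It remains to treat a fixed lottery $p$, for which $1-2\,\mathrm{Win}=\sup_a\mathbf E_{b\sim p}\mathbf M^\star[a,b]$. Call $b$ *far* if $\|b'\|>1/(2d^2)$.

Suppose $p(\text{far})\le\alpha/8$, and take $a=(0,u_v)$. If $b$ is not far and $\langle\phi_v,u_v\rangle\ge1/d$, then $\langle d^2\phi_v,u_v-b'\rangle\ge d/2$. So against such a $b$, raters of the second kind give $a$ a mean payoff of at least $\alpha-2e^{-d/2}\ge0.9\alpha$. All other cases together have probability at most $\alpha/4$. The payoff is at least $\frac34(0.9\alpha)-\alpha/4\ge\alpha/3$.

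Suppose $p(\text{far})>\alpha/8$, and take $a=(1,0)$. Raters of the first kind give $a$ a nonnegative payoff against every $b$. A far $b$ has $1-b_0\ge1/(8d^4)$, so against it they give at least $\tanh(d/16)\ge0.9$. They therefore contribute at least $0.9\alpha^2/64\ge\alpha^2/72$. Raters of the second kind contribute at least $-2\delta$ on average over $v$, because their answer to a fixed duel is nearly fair. ∎

**Part (a).** Apply Lemma 8 with $z_0=1/d$, $\omega=\sqrt d$ and $\lambda=d$. For $v\in\{\pm(d-1)^{-1/2}\}^{d-1}$, take $u_v=v$ and $\phi_v=Zv+g$, where $g$ is standard Gaussian in $v^\perp$. Condition on $\|\phi_v\|\le d$, which fails with probability $O(e^{-d})$. Since $\langle\phi_v,v\rangle=1/d$ with probability $1-O(d^{-1/2})$, we may take $\alpha=1/2$.

Formula (4) now holds with Gaussian factor $e^{-(1-\varrho^2)t^2/2}$ and rescaled logistic noise. For $|\varrho|\le1/2$, its integrand vanishes for $t\le2\sqrt d$, so the bias of the duel is $O(e^{-d})$. Hoeffding's inequality gives $\Pr_v(|\varrho|>1/2)\le2e^{-(d-1)/8}$. Thus $\delta=O(e^{-d/8})$, and Lemma 12 proves (a).

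**Parts (b) and (c).** Let $g$ be uniform on $\{\pm1\}^r$. Let $\Phi(g)\in\mathbb R^{d-1}$ list its multilinear monomials of degrees $1,\dots,k$, padded with zeros. The indices are the $N=2^{r-1}$ sets $S\subseteq\{1,\dots,r\}$ of odd size. Put

$$\chi_S(g)=\prod_{i\in S}g_i,\qquad\phi_S=\chi_S(g)\Phi(g).$$

For the reference law, replace $\chi_S(g)$ by an independent uniform sign $\varsigma$. A single duel is then a fair coin.

Under index $S$, the pair $(g,\varsigma)$ has density $1+\varsigma\chi_S(g)$ relative to the reference, and the functions $\varsigma\chi_S$ are orthonormal. Fix a question, and let $f_o(g,\varsigma)\in[0,1]$ be the probability of answer $o$. Write $P_S$ and $P_0$ for the true and reference answer laws. Bessel's inequality gives

$$\sum_S\big(P_S(o)-P_0(o)\big)^2\le\mathbf Ef_o^2\le P_0(o).$$

By Cauchy–Schwarz, the mean total variation distance is at most

$$\tfrac12\sum_o\sqrt{P_0(o)/N}\le\tfrac12\sqrt{2^m/N}=:\delta.$$

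It remains to find polynomials $F_S$ of degree at most $k$, with no constant term, such that $1\le|F_S|\le d$ on the cube and $\Pr(\chi_SF_S>0)\ge(1+\alpha)/2$. By Parseval, the coefficient vector of $F_S$ has norm at most $d$, so its normalization can serve as $u_S$. Write $g_S=\sum_{i\in S}g_i$, which is an odd integer.

For (c), take $r=d-1$, $k=1$ and $F_S=\pm g_S$. Let $|S|=2i+1$, and pair the inputs that differ in one fixed coordinate of $S$. A pair contributes to $\mathbf E[\chi_S\,\mathrm{sign}(g_S)]$ only if the other $2i$ bits tie, and all such pairs contribute with the same sign. The correlation therefore has magnitude $\binom{2i}i4^{-i}\ge1/\sqrt{2d}$. Lemma 12 applies with $\alpha=1/\sqrt{2d}$ and $\delta=2^{(m-d)/2}$.

For (b), follow [2]. Take $l=\lceil\sqrt r\rceil$, $k=2l+1$ and the odd polynomial

$$F_S=\pm\prod_{i=-l}^{l}(g_S-2i).$$

Its values are nonzero integers. Both its sign and $\chi_S$ alternate along the odd values of $g_S$ in $[-2l-1,2l+1]$, so they agree there for one choice of $\pm$. By Chebyshev's inequality, this range has probability at least $3/4$, which gives $\alpha=1/2$.

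The number of monomials and $\max|F_S|$ are both $r^{O(\sqrt r)}$. They are at most $d-1$ for $r=\lfloor c(\log d/\log\log d)^2\rfloor$. Lemma 12 applies with $\delta\le2^{(m-r)/2}$. ∎
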